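# A central limit theorem for discrete projection pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper finds necessary and sufficient conditions for most affine projections of binary data to be approximately normal. There are three: a Lindeberg condition for the data, a Lindeberg condition for its Fourier transform, and absence of correlation with quadratic phases. The dimension and codimension may grow at any rates. Under the first two conditions all possible limit laws are determined. Each is a normal law convolved with laws built from random Gauss sums. As an application, the number of words of a given weight in a random linear code is shown to be asymptotically normal, although its higher moments diverge. Above the linear programming bound the limit loses variance, by an amount given by the arcsine law.

*AMS subject classifications:* 60F05, 44A12, 94B05, 11B30.

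*Keywords and phrases:* discrete Radon transform, Gowers norm, Lindeberg condition, projection pursuit, random linear code, self-dual code.

## 1. Introduction

Projection pursuit looks for views of a data set that differ from a typical view, so it needs a description of the typical view. For Euclidean data, Diaconis and Freedman [5] gave conditions under which most projections are nearly normal. Dümbgen and Zerial [9] showed that those conditions are necessary.

For discrete data, Diaconis and Salzman [6] take a projection to be the list of block sums over a partition. They proved a law of large numbers: most projections are close to uniform. At the end of their Section 4 they asked for the accompanying central limit theorem. When all sets of a given size are blocks, this is sampling without replacement, and Hájek [12] showed that Lindeberg's condition is necessary and sufficient. They expected similar results for other large block designs.

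The present paper answers the question for their main example, the affine planes in $\mathbb Z_2^k$, and for every data set. Lindeberg's condition is not enough. Exactly three things can prevent normality: heavy cells, large Fourier coefficients, and quadratic structure. The third is invisible in the first seven moments. The same theorem describes the bin loads of a random linear hash function.

Section 2 gives the three conditions and examples separating them. Section 3 shows that the moments of a block sum are governed by self-dual codes. Section 4 contains the main result, Theorem 4.1. Section 5 finds all limit laws that arise when quadratic structure is allowed. Section 6 treats the weight distribution of a random linear code.

There is related work in several areas. Jaber et al. [14] and Doron et al. [8] bound the size of the block sums. Linial and Mosheiff [15] expanded moments as sums over subspaces and estimated them for Hamming spheres. Samorodnitsky [19] connected these moments with Krawtchouk polynomials. Self-dual codes are known to govern averages over the Clifford group (Nebe et al. [18], Gross et al. [11]). For such averages, Bittel and Leone [3] bound every non-Gaussian term by the quantity $Q$ used below, and Lemma 3.2(b) is a version of their bound. The affine group is much smaller. Codes that are not self-dual then contribute, and moments can diverge even when the limit is normal.

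## 2. Affine projections and three conditions

This section sets up notation. Let $\mathcal X=\mathbb Z_2^k$ and $n=2^k=cm$, where $c,m\ge2$. Choose a subspace $W$ of cardinality $c$ uniformly. Its cosets form a partition $p$ with $m$ blocks. Let $y$ be a uniformly chosen block of $p$. For $f:\mathcal X\to\mathbb R$ put
$$\bar f(y)=\sum_{x\in y}f(x),\qquad S_f=S_f(y)=\sqrt m\,\big(\bar f(y)-\mathbf E\bar f(y)\big).$$
This is the *affine model*, used unless otherwise stated. In the *linear model*, $y=W$. Limits refer to a sequence of triples $(c,m,f)$ with $c\to\infty$ and $m\to\infty$.

Norms on $\mathcal X$ use counting measure, and
$$\hat f(\xi)=n^{-1/2}\sum_x(-1)^{x\cdot\xi}f(x).$$
Call $f$ *standardized* if $\sum f(x)=0$ and $\|f\|_2=1$. Throughout, $Z$ is a standard normal variable.

The inclusion probabilities for one and two points give
$$\mathbf E S_fS_g=v\langle f^\circ,g^\circ\rangle,\qquad\text{so}\qquad \|S_f\|_2\le\|f\|_2. \tag{1}$$
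In the affine model, $f^\circ$ is $f$ minus its average and $v=(n-c)/(n-1)$. In the linear model, $f$ is first restricted to the nonzero points, and $v=n(c-1)(m-1)/((n-1)(n-2))$. In both cases $v\le1$ and $v\to1$.

For $y=z+W$, Poisson summation gives $\sqrt m\,\bar f(y)=\sqrt c\sum_{\xi\in W^\perp}(-1)^{z\cdot\xi}\hat f(\xi)$. A nonzero $\xi$ lies in $W^\perp$ with probability at most $1/c$. Thus, in both models,
$$\mathbf E|S_f|\le2\min\{m^{-1/2}\|f\|_1,\ c^{-1/2}\|\hat f\|_1\}. \tag{2}$$
Put
$$M(f)=\max\{\sqrt m\,\|f\|_\infty,\ \sqrt c\,\|\hat f\|_\infty\}.$$
The centering constant $\sqrt m\,\mathbf E\bar f(y)$ has absolute value at most $2M(f)$.

### 2.1. The conditions

Sum the product of $f$ over the vertices of all cubes:
$$Q(f)=\sum_{x,a_1,a_2,a_3}\ \prod_{\epsilon\in\{0,1\}^3}f(x+\epsilon_1a_1+\epsilon_2a_2+\epsilon_3a_3).$$
Up to scaling, $Q^{1/8}$ is the $U^3$ norm of Gowers [10], so it satisfies the triangle inequality. The three conditions are
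$$\sum_{x:\ |f(x)|>\epsilon/\sqrt m}f(x)^2\to0\quad\text{for every }\epsilon>0,\tag{L1}$$
$$\sum_{\xi:\ |\hat f(\xi)|>\epsilon/\sqrt c}\hat f(\xi)^2\to0\quad\text{for every }\epsilon>0,\tag{L2}$$
$$Q(f)\to0.\tag{Q}$$
A sequence with $\|f\|_2$ bounded that satisfies (L1) and (L2) will be called *diffuse*.

Define $\alpha_f(a,b)=\sum_xf(x)f(x+a)(-1)^{b\cdot x}$. Then $|\alpha_f|\le\|f\|_2^2$ and $|\alpha_{\hat f}(a,b)|=|\alpha_f(b,a)|$. Parseval's identity in $b$ gives
$$\frac1n\sum_{a,b}\alpha_f\alpha_g=\langle f,g\rangle^2,\qquad \frac1n\sum_{a,b}\alpha_f^4=Q(f). \tag{3}$$
Hence $Q(\hat f)=Q(f)\le\|f\|_2^8$. In particular, (Q) is unaffected by a change of size $o(1)$ in $\ell^2$.

A *phase* is a function $\psi=|U|^{-1/2}1_U(-1)^q$, with $U$ an affine subspace and $q$ a polynomial of degree at most two. For $\|f\|_2$ bounded,
$$Q(f)\to0\quad\text{if and only if}\quad\max_\psi|\langle f,\psi\rangle|\to0. \tag{4}$$
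The "only if" part is proved after Lemma 5.2. The "if" part is the inverse theorem of Arunachalam, Bravyi and Dutt ([1], Theorem 1.3; see also [2], [17]). It says that a unit vector with $Q(f)\ge\eta$ has inner product of modulus at least $\mathrm{poly}(\eta)$ with a stabilizer state. In the normal form of [4], the real and imaginary parts of such a state are multiples of phases. Within the proofs, (4) is used only in Section 5.

The first lemma truncates $f$ and $\hat f$ simultaneously, in the spirit of the uncertainty principle of Donoho and Stark [7].

**Lemma 2.1.** *A sequence with $\|f\|_2$ bounded is diffuse if and only if there is a sequence $g$ with $\|f-g\|_2\to0$ and $M(g)\to0$.*

*Proof.* If $M(g)\le\epsilon/2$, the sums in (L1) and (L2) are at most $4\|f-g\|_2^2$. This gives one direction.

Conversely, let $\epsilon\to0$ so slowly that both sums are at most $\epsilon^4$. Let $f_1$ be the part of $f$ where $|f|>\epsilon/\sqrt m$. Let $\hat f_2$ be the part of $\hat f$ where $|\hat f|>\epsilon/\sqrt c$. Then $\|f_1\|_1\le\epsilon^3\sqrt m$, so $\|\hat f_1\|_\infty\le\epsilon^3/\sqrt c$. Likewise $\|f_2\|_\infty\le\epsilon^3/\sqrt m$. Thus $g=f-f_1-f_2$ has $M(g)\le\epsilon+\epsilon^3$ and $\|f-g\|_2\le2\epsilon^2$. $\square$

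### 2.2. Examples

**Example 2.2.** Let $f$ take independent random values $\pm s^{-1/2}$ on a set of $s$ points and vanish elsewhere, with $s\to\infty$. Then $\mathbf E\,c\sum\hat f^4\le3/m$. Only degenerate cubes contribute to $\mathbf EQ(f)$, so $\mathbf EQ(f)\le7/s$. Thus (L2) and (Q) hold for typical signs, while (L1) holds exactly when $s/m\to\infty$.

With $s=m$, only (L1) fails. Choosing $\hat f$ in this way, with $s=c$, gives an example where only (L2) fails.

**Example 2.3.** Let $k$ be even and $q=x_1x_2+\cdots+x_{k-1}x_k$. Consider data spread uniformly over the quadric $q=0$. After standardizing, this is within $o(1)$ of $\psi=n^{-1/2}(-1)^q$. Here $|\psi|=|\hat\psi|=n^{-1/2}$, so (L1) and (L2) hold. But $Q(\psi)=1$.

## 3. Moments and self-dual codes

A *code* is a subspace $C$ of $\mathbb Z_2^t$. An *information set* is a set of coordinates onto which $C$ projects bijectively. Its complement is an information set for $C^\perp$.

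For $x=(x_1,\dots,x_t)\in\mathcal X^t$, let $[x]\subset\mathbb Z_2^t$ be the column space of the matrix with rows $x_i$. Put
$$N_C(f_1,\dots,f_t)=\sum_{x:\,[x]\subset C}\ \prod_if_i(x_i),\qquad T_C(f)=m^{t/2-\dim C}N_C(f),$$
where $N_C(f)=N_C(f,\dots,f)$. Moments will be sums of the $T_C$. The next two lemmas show that only self-dual codes matter when $M(f)$ is small.

**Lemma 3.1.** *For each code $C$ there is an integer $e$, $0\le e\le t$, such that*
$$|T_C(f)|\le M(f)^e\|f\|_2^{t-e}$$
*for all $f,c,m$. Here $e\ge1$ unless the coordinates can be partitioned into two information sets.*

*Proof.* Suppose first that a code $D$ has two disjoint information sets and $u$ further coordinates. Bounding the further factors by their maximum and applying Cauchy–Schwarz gives
$$N_D(|f|)\le\|f\|_\infty^u\|f\|_2^{2\dim D}. \tag{5}$$

For general $C$, let $\rho(E)$ be the dimension of the restriction $C|_E$. The matroid union theorem ([20], Chapter 42) states that
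$$\max_{I,J}|I\cup J|=\min_E\{t-|E|+2\rho(E)\},$$
where $I,J$ range over information sets. Take $I,J,E$ attaining equality. Then $I\cup J$ contains $E^c$, and $I\cap E$ and $J\cap E$ are disjoint information sets of $C|_E$. Put $e_1=t-|I\cup J|$ and $e_2=|I\cap J|$. Then $e_1-e_2=t-2\dim C$.

Let $C_0$ consist of the words of $C$ vanishing on $E$, regarded as a code on $E^c$. It has information sets $I\setminus E$ and $J\setminus E$, so $2\dim C_0-|E^c|=e_2$. Their complements in $E^c$ are disjoint information sets of $C_0^\perp$, leaving $e_2$ further coordinates.

In the sum $N_C(f)$, fix $(x_i)_{i\in E}$. The remaining variables run over a coset of $\{x':[x']\subset C_0\}$. By Poisson summation and (5), the sum of $\prod_{i\notin E}f(x_i)$ over that coset has absolute value at most
$$n^{e_2/2}N_{C_0^\perp}(|\hat f|)\le(\sqrt n\,\|\hat f\|_\infty)^{e_2}\|f\|_2^{|E^c|-e_2}.$$
Now apply (5) to $C|_E$ to get
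$$|N_C(f)|\le\|f\|_\infty^{e_1}(\sqrt n\,\|\hat f\|_\infty)^{e_2}\|f\|_2^{t-e_1-e_2}.$$
Multiplying by $m^{(e_1-e_2)/2}$ gives the result with $e=e_1+e_2$. If $e=0$, then $I$ and $J$ partition the coordinates. $\square$

In the remaining case $\dim C=t/2$, so $T_C=N_C$. Every self-dual code belongs to this case.

**Lemma 3.2.** *Suppose the coordinates can be partitioned into two information sets of $C$. Let all functions have $\ell^2$ norm at most one.*

*(a) If $C$ is not self-dual, then $|N_C(f)|\le M(f)$.*

*(b) If $C$ is self-dual, it has a basis, depending only on $C$, each word $w$ of which satisfies*
$$N_C(f_1,\dots,f_t)^2\le\frac1n\sum_{a,b}\ \prod_{j:\,w_j=1}\alpha_{f_j}(a,b). \tag{6}$$

*Proof.* Let $t=2r$. After reordering, $C=\{(u,Au)\}$ for an invertible $r\times r$ matrix $A$. The code is self-dual exactly when $A^{-1}=A^T$. With $F=f_{r+1}\otimes\cdots\otimes f_{2r}$,
$$N_C=\sum_{x\in\mathcal X^r}f_1(x_1)\cdots f_r(x_r)F(Ax).$$
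Fix $i\le r$ and apply Cauchy–Schwarz in the variables other than $x_i$. Writing $x^a$ for $x$ with $a$ added to $x_i$, this gives
$$N_C^2\le\sum_{a}\sum_xf_i(x_i)f_i(x_i+a)F(Ax)F(Ax^a).$$
Insert $f_i(x_i)f_i(x_i+a)=n^{-1}\sum_b\alpha_{f_i}(a,b)(-1)^{b\cdot x_i}$ and change variables to $Ax$. The sum factors:
$$N_C^2\le\frac1n\sum_{a,b}\alpha_{f_i}(a,b)\prod_{j=1}^r\alpha_{f_{r+j}}\big(A_{ji}a,\ (A^{-1})_{ij}b\big). \tag{7}$$
If $A^{-1}=A^T$, this is (6) for the word $(u,Au)$ with $u$ the $i$th unit vector. This proves (b).

For (a), choose $i,j$ with $A_{ji}\ne(A^{-1})_{ij}$. Since $(A^{-1}A)_{ii}=1$, there is also a $j'$ with $A_{j'i}=(A^{-1})_{ij'}=1$. So (7) is bounded by $n^{-1}\sum\alpha_f(a,b)^2|\alpha_f(a,0)|$, or by the same expression for $\hat f$. Summing over $b$, this expression becomes
$$\sum_a(f^2*f^2)(a)\,|(f*f)(a)|\le\|f^2*f^2\|_2\,\|f*f\|_2\le\|f\|_\infty\sqrt n\,\|\hat f\|_\infty\le M(f)^2.$$
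The product $\|f\|_\infty\|\hat f\|_\infty$ is symmetric in $f$ and $\hat f$, so both cases are covered. $\square$

Words of a self-dual code have even weight. By (3) and Hölder's inequality, the right side of (6)
$$\begin{aligned}&\text{equals }\langle f_i,f_j\rangle^2&&\text{if $w$ has support }\{i,j\},\\&\text{is at most }\min_{j:\,w_j=1}Q(f_j)^{1/4}&&\text{if $w$ has weight at least four.}\end{aligned}\tag{8}$$

**Theorem 3.3.** *Fix $t$. In either model the following hold.*

*(a) $\|S_f\|_t\le K_t\max\{\|f\|_2,M(f)\}$, where $K_t$ depends only on $t$.*

*(b) If each $\|f_i\|_2$ is bounded and each $M(f_i)\to0$, then*
$$\mathbf E\,S_{f_1}\cdots S_{f_t}=\sum_{C=C^\perp}N_C(f_1,\dots,f_t)+o(1). \tag{9}$$

*In the affine model, let $y,y'$ be independent uniform blocks of $p$. If the first $s$ factors are evaluated at $y$ and the rest at $y'$, then (9) holds with the sum restricted to codes containing the word $1^s0^{t-s}$.*

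*Proof.* Let $m=2^j$. First take $y=\{x:Lx=\beta\}$, with $L$ a uniform $j\times k$ matrix. Here $\beta$ is uniform in the affine model and zero in the linear model. For $y'$ use an independent $\beta'$.

The rows are independent. So the chance that $x_1,\dots,x_t$ lie in their assigned blocks is $m^{-\dim([x]+D_0)}$. Here $D_0$ is zero in the linear model, the span of $1^t$ in the affine model, and the span of $1^t$ and $1^s0^{t-s}$ for two blocks.

For any code $D$, the number $m^{-\dim D}$ is the chance that $j$ uniform vectors of $\mathbb Z_2^t$ lie in $D^\perp$. Classifying these vectors by their span gives
$$m^{-\dim D}=\sum_{C\supset D}\omega_C\,m^{-\dim C},$$
where $\omega_C$ is the chance that $j$ uniform vectors of $C^\perp$ span it. Therefore the $t$th moment of $\sqrt m\,\bar f$, or the mixed moment for two blocks, equals
$$\sum_{C\supset D_0}\omega_CT_C(f). \tag{10}$$
Note that $0\le\omega_C\le1$ and $\omega_C\to1$.

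The map $L$ fails to be onto with probability less than $1/c\le1/2$. Given that it is onto, the blocks have the law of Section 2. Thus (10) and Lemma 3.1 give (a) for even $t$, and hence for all $t$.

For (b), first let all $f_i=f$. The bound on (10) for $2t$ and Cauchy–Schwarz show that conditioning on $L$ being onto changes the moment by $o(1)$. Centering also changes it by $o(1)$. Lemmas 3.1 and 3.2(a) remove the codes that are not self-dual, and every self-dual code contains $1^t$. This proves (9) for equal functions. For one block, the general case follows by polarization.

For two blocks and unequal functions, the proofs of Lemmas 3.1 and 3.2(a) apply factor by factor. Equivalently, one can apply the linear model on $\mathbb Z_2^2\times\mathcal X$, placing the first $s$ functions on $\{10\}\times\mathcal X$ and the rest on $\{01\}\times\mathcal X$. Only equal functions will be needed for two blocks. $\square$

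## 4. When most projections are normal

**Theorem 4.1.** *Let $f$ be standardized, and let $c,m\to\infty$. The following are equivalent.*

*(a) $S_f$ converges in law to $Z$.*

*(b) The empirical distribution of the $m$ numbers $\sqrt m\,\bar f(y)$, $y\in p$, converges weakly in probability to the standard normal law.*

*(c) Conditions (L1), (L2) and (Q) hold.*

Two preliminary results are needed. The first gives sufficiency in a form used later.

**Proposition 4.2.** *Suppose $f$ is diffuse, $Q(f)\to0$ and $\|f\|_2\to\sigma$. In either model, $S_f$ converges in law to $\sigma Z$. In the affine model, $S_f(y)$ and $S_f(y')$ are asymptotically independent.*

*Proof.* By Lemma 2.1 and (1), assume $M(f)\to0$. By (8), a code contributes $o(1)$ to (9) unless all its basis words have weight two. Such codes correspond to the pairings of $\{1,\dots,t\}$, and each contributes $\|f\|_2^t$. These are the normal moments.

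For two blocks, only pairings that keep $\{1,\dots,s\}$ separate from its complement remain. These give the moments of independent normal variables. $\square$

**Lemma 4.3.** *Uniformly over standardized $f$,*
$$\mathbf ES_f^4=(1+o(1))\Big(3+m\sum_xf(x)^4+c\sum_\xi\hat f(\xi)^4\Big).$$

*Proof.* Let $\pi_r\sim m^{-r}$ be the chance that $r$ given affinely independent points lie in $y$. Any three distinct points are affinely independent. Four distinct points are independent unless their sum is zero. Put $\Delta=\pi_3-\pi_4$ and $s_4=\sum f^4$.

Sort quadruples by their pattern of equal entries. For the patterns $4$, $3+1$, $2+2$, $2+1+1$ and $1+1+1+1$, the sums of $\prod f(x_i)$ are
$$s_4,\qquad-4s_4,\qquad3-3s_4,\qquad12s_4-6,\qquad3-6s_4.$$
Subtract $\Delta\,1\{x_1+\cdots+x_4=0\}$ from the inclusion probability. What remains is, respectively, $\pi_1-\Delta$, $\pi_2$, $\pi_2-\Delta$, $\pi_3$ and $\pi_4$. Hence
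$$\mathbf E\bar f(y)^4=(\pi_1-7\pi_2+12\pi_3-6\pi_4+2\Delta)s_4+3(\pi_2-2\pi_3+\pi_4-\Delta)+\Delta n\sum\hat f^4.$$
Multiply by $m^2$. $\square$

*Proof of Theorem 4.1.* Assume (c), and let $\phi$ be bounded and continuous. By Proposition 4.2, the average of $\phi(S_f(y))$ over $y\in p$ has mean tending to $\mathbf E\phi(Z)$ and variance tending to zero. This gives (b). Taking expectations in (b) gives (a).

Now assume (a). The fourth moment of $S_f$ may diverge. The argument replaces $f$ by a nearby function for which it converges. This is done by truncating $S_f$ and projecting back to $\mathcal X$.

Let $P_0=1$ and $P_i=\mathbf P(|S_f|>2^{i-1})$ for $i\ge1$. By (a), there are integers $I\to\infty$ such that
$$P_i\le\exp(-4^{i-1}/2)\qquad\text{for }1\le i\le I. \tag{11}$$
Let $u_0=S_f1\{|S_f|\le1\}$ and $u_i=S_f1\{2^{i-1}<|S_f|\le2^i\}$. Define functions $g_i$ on $\mathcal X$ by
$$\langle g_i,\varphi\rangle=\mathbf E\,u_iS_\varphi\qquad\text{for all }\varphi.$$
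Each $g_i$ has sum zero. By (1) and (2),
$$\|g_i\|_2\le2^iP_i^{1/2},\qquad M(g_i)\le2^{i+1}.$$
Cauchy–Schwarz and Theorem 3.3(a) give
$$\mathbf ES_{g_i}^6\le\|S_{g_i}\|_2\|S_{g_i}\|_{10}^5\le K\,2^{6i}P_i^{1/2},$$
with $K$ absolute. Put $g=\sum_{i\le I}g_i$. By (11) and the triangle inequality, $\|S_g\|_6$ is bounded.

Since $\mathbf ES_f^2\to1=\mathbf EZ^2$, the variables $S_f^2$ are uniformly integrable. By (1),
$$\langle vf-g,\varphi\rangle=\mathbf E\,S_f1\{|S_f|>2^I\}S_\varphi,$$
so $\|f-g\|_2\to0$. Thus $S_g$ converges in law to $Z$. The bound on its sixth moment gives $\mathbf ES_g^4\to3$. Lemma 4.3, applied to $g/\|g\|_2$, now gives $m\sum g^4\to0$ and $c\sum\hat g^4\to0$. So $g$ is diffuse. By Lemma 2.1, so is $f$.

It remains to prove (Q). Choose $g'$ with $\|f-g'\|_2\to0$ and $M(g')\to0$. By Theorem 3.3(a), all moments of $S_{g'}$ converge to those of $Z$. There are 135 self-dual codes of length eight: 105 pairings and 30 copies of the extended Hamming code ([16], Chapter 19). For the Hamming code, the tuples with $[x]\subset C$ are exactly the cubes. So (9) reads
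$$\mathbf ES_{g'}^8=105+30\,Q(g')+o(1). \tag{12}$$
Since $\mathbf EZ^8=105$, it follows that $Q(g')\to0$, and hence $Q(f)\to0$. $\square$

**Corollary 4.4.** *If $f$ is standardized, $\mathbf ES_f^4\to3$ and $\mathbf ES_f^8\to105$, then $S_f$ converges in law to $Z$.*

*Proof.* By Lemma 4.3, $f$ is diffuse, so there is a $g'$ as above satisfying (12). Pass to a subsequence on which $S_f$ and $Q(f)$ converge. The limit law has eighth moment $105+30\lim Q(f)$. By Fatou's lemma this is at most 105. Thus (Q) holds. $\square$

**Remarks.**

- Every self-dual code of length less than eight is a pairing. So for the phase in Example 2.3, the first seven moments converge to normal moments although the limit is not normal.
- Let $f$ be a probability and $\tau=\|f-1/n\|_2$. If $(f-1/n)/\tau$ satisfies the three conditions, then (b) and (1) give
$$\sum_{y\in p}\Big|\bar f(y)-\frac1m\Big|=\big(\sqrt{2/\pi}+o_P(1)\big)\,\tau\sqrt m.$$
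This is the exact asymptotic value of the distance bounded in Theorem 4.6 of [6].

## 5. Limits that are not normal

This section finds all limit laws of diffuse sequences. They are built from a single process.

Let $\mathcal E$ be the vector space of finitely supported binary sequences. For even $D$, let $q$ be a uniformly chosen polynomial of degree at most two on $\mathbb Z_2^D$. Let $\theta:\mathcal E\to\mathbb Z_2^D$ be an independent uniform linear map. Form the Gauss sums
$$G^D_\ell=2^{-D/2}\sum_{z\in\mathbb Z_2^D}(-1)^{q(z)+z\cdot\theta\ell},\qquad\ell\in\mathcal E.$$
Lemma 5.4 shows that as $D\to\infty$ these converge in finite dimensional distributions. The limit is a family $G=(G_\ell)$ of orthonormal variables with mean zero.

**Theorem 5.1.** *Let $f$ be standardized and satisfy (L1) and (L2). Every subsequential limit law of $S_f$ is the law of*
$$\sigma Z+\sum_{i\ge1}\sum_{\ell\in\mathcal E}a_{i\ell}\,G^{(i)}_\ell,\qquad\sigma^2+\sum_{i,\ell}a_{i\ell}^2=1, \tag{13}$$
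*for some real coefficients. Here $Z,G^{(1)},G^{(2)},\dots$ are independent, and each $G^{(i)}$ is a copy of $G$. Conversely, for any prescribed $c,m\to\infty$, every law (13) is the limit for some such $f$.*

The proof uses three lemmas. The first collects standard facts about the real Clifford group [18]. Let $H$ be the Fourier transform in the first coordinate. A *Clifford map* is a product of invertible affine changes of variable, multiplications by $(-1)^q$ with $\deg q\le2$, and copies of $H$. Such maps are orthogonal.

**Lemma 5.2.** *Let $\Gamma$ be a Clifford map.*

*(a) $\Gamma$ permutes the phases. Modulo two, it changes the dimension of the support of every phase by the number of its factors $H$. Each phase is carried to $\delta_0$ by some Clifford map.*

*(b) $|\alpha_{\Gamma f}|$ is $|\alpha_f|$ composed with an invertible linear map depending only on $\Gamma$.*

*(c) If $C$ is self-dual, then $N_C(\Gamma f_1,\dots,\Gamma f_t)=N_C(f_1,\dots,f_t)$.*

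*Proof.* For (a), only $H$ needs checking. Write a point as $(x_1,x')$. If the support is invariant under changing $x_1$, write $q=x_1\lambda(x')+q'(x')$. Then $H$ produces a phase on the half of the support where $x_1=\lambda(x')$. Otherwise $x_1=\lambda(x')$ on the support, for some affine $\lambda$. Then $H$ doubles the support and introduces the sign $(-1)^{x_1\lambda(x')}$. To reach $\delta_0$, remove the signs, move the support to a coordinate subspace, and transform in those coordinates.

For (b), a change of variables with linear part $A$ acts by $(a,b)\mapsto(Aa,A^{-T}b)$. Multiplication by $(-1)^q$ acts by $(a,b)\mapsto(a,b+Ba)$, where $B$ is the alternating matrix of $q$. The map $H$ exchanges $a_1$ and $b_1$.

For (c), the set $\{x:[x]\subset C\}$ is affine invariant because $1^t\in C$. On this set $\sum_iq(x_i)=0$, because $C\subset C^\perp$. Finally, the indicator of $C$ is its own Fourier transform. $\square$

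By (a) and (b), $|\alpha_\psi|$ is the indicator of a subspace $\Lambda_\psi\subset\mathcal X^2$ of cardinality $n$. So (3) and Hölder's inequality give $\langle f,\psi\rangle^8\le Q(f)$, the easy half of (4). Directly from the definition of $\alpha$,
$$|\Lambda_\psi\cap(0\times\mathcal X)|=\frac n{|\operatorname{supp}\psi|},\qquad|\Lambda_\psi\cap(\mathcal X\times0)|=\frac n{|\operatorname{supp}\hat\psi|}. \tag{14}$$

The number of self-dual codes of even length $t$ is $\prod_{i=1}^{t/2-1}(2^i+1)=O(2^{t^2/8})$ ([16], Chapter 19). This growth is too fast for the usual method of moments. The next lemma adapts a device of Heath-Brown [13]. Call a finite vector *dyadic* if its nonzero entries have a common absolute value $2^e$, with $e\ge0$ an integer.

**Lemma 5.3.** *Let $Y_1,\dots,Y_r$ be dyadic random vectors whose moments of total degree $t$ are $O(2^{t^2/8})$. The law of each $Y_i$ is determined among dyadic laws by its moments. If $Y_0$ is normal and all mixed moments of $Y_0,\dots,Y_r$ factor, then $Y_0,\dots,Y_r$ are independent.*

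*Proof.* Fix a nonzero dyadic vector $u$, with $|u_j|=2^{e_0}$. Put
$$\Phi(z)=z^2\prod_{e\ge0,\ e\ne e_0}(1-z^2/4^e).$$
Only finitely many dyadic $u'$ have $\Phi(u'_j)\ne0$, and $u$ is one of them. So there is a polynomial $P$ with $1\{u'=u\}=P(u')\Phi(u'_j)$ for all dyadic $u'$.

The coefficient of $z^{2s}$ in $\Phi$ has absolute value at most $2^{-s^2+O(s)}$. The corresponding moment, with $|P|$ bounded by $1+P^2$, is at most $2^{s^2/2+O(s)}$. So expectations may be taken term by term. This determines every nonzero atom, and the atom at zero follows by subtraction.

Now apply the same expansions to $Y_0^t\prod_{i\in J}1\{Y_i=u^{(i)}\}$, for any subset $J$ and nonzero vectors $u^{(i)}$. The expectation factors. By subtraction, zero vectors may be included. Thus $Y_1,\dots,Y_r$ are independent, and given their values $Y_0$ retains its normal moments. $\square$

**Lemma 5.4.** *The limit $G$ exists. Its finite subvectors are dyadic, and*
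$$\mathbf E\,G_{\ell_1}\cdots G_{\ell_t}=\#\{C=C^\perp:\ [\ell]\subset C\}, \tag{15}$$
*where $[\ell]$ is the column space of the matrix with rows $\ell_i$.*

*Proof.* Since $D$ is even, Lemma 5.2(a) shows that finite subvectors of $G^D$ are dyadic. Average first over $q$ and $\theta$. Odd moments vanish. For even $t$, the moment is $2^{-Dt/2}$ times the number of tuples $z$ for which $[z]$ is orthogonal to itself and to $[\ell]$. A given code $C$ equals $[z]$ for $(1+o(1))2^{D\dim C}$ tuples. So only self-dual codes survive, and the moments converge to (15). The dyadic vectors form a closed set, so Lemma 5.3 applies to every limit point. $\square$

*Proof of Theorem 5.1.* Take limits along a free ultrafilter on the given subsequence. The results above hold for such limits. Sequences bounded in $\ell^2$, modulo null sequences, form a Hilbert space. By Lemma 2.1 and the first line of its proof, the diffuse sequences form a closed subspace.

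*Step 1: decomposition.* Call two sequences of phases *related* if $|\Lambda_\psi\cap\Lambda_{\psi'}|/n$ has a positive limit. This says that the intersection has bounded index in both, so it is an equivalence relation. Unrelated sequences are orthogonal by (3).

By (14), the property $M(\psi)\to0$ holds for all members of a class or for none. If it fails, then $|\operatorname{supp}\psi|=O(m)$ or $|\operatorname{supp}\hat\psi|=O(c)$. In that case $|\langle g,\psi\rangle|=O(M(g))$, so $\psi$ is orthogonal to every diffuse sequence.

Project $f$ onto the closed spans of the classes with $M(\psi)\to0$. This gives an orthogonal decomposition
$$f=g+\sum_{i\ge1}s_i,$$
with the $s_i$ coming from distinct classes. The remainder $g$ is diffuse and orthogonal to every sequence of phases. Hence $Q(g)\to0$ by (4). Choose its representative so that $M(g)\to0$, and let $\sigma=\lim\|g\|_2$.

*Step 2: one class.* Choose Clifford maps $\Gamma$ carrying one member of the class to $\delta_0$. By Lemma 5.2(b) and (14), they carry the class onto the sequences of phases with bounded support. The same is true of $H\Gamma$. By Lemma 5.2(a), replacing $\Gamma$ by $H\Gamma$ where necessary ensures that $\Gamma(c^{-1/2}1_y)$ has support of even codimension for every block $y$.

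Now $\Gamma s_i$ is a countable combination of sequences of point masses. Their locations span a space of countable dimension in the ultraproduct of the spaces $\mathcal X$. So there are linear maps $\vartheta:\mathcal E\to\mathcal X$, injective in the limit, such that
$$s_i=\sum_\ell a_{i\ell}\psi^{(i)}_\ell,\qquad\psi^{(i)}_\ell=\Gamma^{-1}\delta_{\vartheta\ell}.$$
These phases are orthonormal. Their block sums satisfy
$$\sqrt m\,\bar\psi^{(i)}_\ell(y)=\sqrt n\ \Gamma(c^{-1/2}1_y)(\vartheta\ell),$$
so any finite collection of these sums is dyadic. By Lemma 5.2(c), for self-dual $C$,
$$N_C(\psi^{(i)}_{\ell_1},\dots,\psi^{(i)}_{\ell_t})\to1\{[\ell]\subset C\}.$$
Thus (9), (15) and Lemma 5.3 show that $(S_{\psi^{(i)}_\ell})_\ell$ converges to $G$ in finite dimensional distributions.

*Step 3: independence.* In (9), let each $f_j$ be $g$ or one of the $\psi^{(i)}_\ell$. Give coordinate $j$ the color $0$ or $i$ accordingly. Suppose a basis word of $C$ from Lemma 3.2(b) meets two colors. If two of its colors are nonzero, (6) is at most $|\Lambda_\psi\cap\Lambda_{\psi'}|/n$ for unrelated phases. If one color is zero, (8) bounds it by $\langle g,\psi\rangle^2$ or $Q(g)^{1/4}$. In each case $N_C\to0$.

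The remaining codes are direct sums of self-dual codes on the color classes. For these, $N_C$ factors. So the limiting mixed moments factor over colors. By Proposition 4.2, $S_g$ converges to $\sigma Z$, and Lemma 5.3 gives independence. Truncating the double series and using (1) gives (13).

*Step 4: the converse.* First suppose that only finitely many $a_{i\ell}$ are nonzero, all with $i\le r$. The kernel of a uniform alternating matrix has expected cardinality less than three. So there are quadratic forms $q_1,\dots,q_r$ whose matrices $B_i$, and the sums $B_i+B_j$ for $i\ne j$, all have kernels of cardinality at most $3r^2$.

The phase $n^{-1/2}(-1)^{q_i}$ has $\Lambda=\{(a,B_ia)\}$. These phases are therefore pairwise unrelated, and they have $M\to0$. Construct $\psi^{(i)}_\ell$ as in Step 2, with $\vartheta$ keeping the first $k$ coordinates. Take $g$ from Example 2.2 with $s=n$, and put
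$$f=\sigma g+\sum a_{i\ell}\psi^{(i)}_\ell.$$
By (4), $g$ is asymptotically orthogonal to all phases. So Steps 2 and 3 give the limit (13) along every free ultrafilter, and hence along the full sequence. Standardizing changes $f$ by $o(1)$. General coefficients follow by truncation and a diagonal argument. $\square$

**Remark.** If (L1) or (L2) fails, Theorem 4.1 rules out a standard normal limit. The other limits that then occur are not classified here.

## 6. Weights in a random linear code

Let $W$ be a uniformly chosen binary linear code of length $k$ and dimension $d$. Let $X$ be the number of its words of weight $w$.

Linial and Mosheiff [15] showed that the standardized moments of $X$ diverge from some order on, and described $X$ as not converging to a normal variable. The next theorem shows that this failure concerns the moments: in distribution, the limit is normal. Write $h$ for binary entropy.

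**Theorem 6.1.** *Suppose $d/k\to R\in(0,1)$, $w/k\to\gamma\in(0,\frac12]$ and $\mathbf EX\to\infty$. Define $\delta\in(0,\frac12)$ by $h(\delta)=R$. Then $(X-\mathbf EX)/\sqrt{\operatorname{var}X}$ converges in law to $\sigma Z$, where*
$$\sigma^2=\frac2\pi\arcsin\min\Big\{1,\ \frac{1-2\delta}{2\sqrt{\gamma(1-\gamma)}}\Big\}.$$

*Proof.* Use the linear model with $c=2^d$. Let $B$ be the set of vectors of weight $w$, let $N=|B|$, and put $f=f_w=N^{-1/2}1_B$. Then $X-\mathbf EX=\sqrt{N/m}\,S_f$ and $N/m\to\infty$. Since $N/n\to0$, (1) gives $\operatorname{var}S_f\to1$.

*The spectrum.* Let $\mathcal A$ average a function over the $k$ neighbors of a point. It multiplies $\hat f(\xi)$ by $\lambda(\xi)=1-2|\xi|/k$. Also
$$\mathcal Af_i=b_if_{i+1}+b_{i-1}f_{i-1},\qquad b_i=\sqrt{(i+1)(k-i)}\,/k.$$
Counting paths gives $\langle f,\mathcal A^{2s}f\rangle\to\binom{2s}s(\gamma(1-\gamma))^s$, and odd powers give zero. So under the probability $\hat f^2$, the variable $\lambda(\xi)$ converges in law to
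$$Y=2\sqrt{\gamma(1-\gamma)}\,\cos\Theta,$$
with $\Theta$ a uniform angle. Note that $\sigma^2=\mathbf P(|Y|<1-2\delta)$.

*Removing rare frequencies.* Let $\Omega=\{\xi:\binom k{|\xi|}\le c/k^2\}$, so that $|\Omega|=o(c)$. Write $f=g+g'$, where $\hat g'=\hat f1_\Omega$. Then $\|\hat g'\|_1\le\sqrt{|\Omega|}$. By (2), $\mathbf E|S_{g'}|\to0$. It remains to check the hypotheses of Proposition 4.2 for $g$.

Condition (L1) follows from
$$\sqrt m\,\|g\|_\infty\le\sqrt{m/N}+\sqrt{|\Omega|/c}\to0.$$
Fix $\eta>0$. By Stirling's formula, for large $k$, every $\xi$ with $|\lambda(\xi)|>1-2\delta+\eta$ lies in $\Omega$. Every $\xi$ with $|\lambda(\xi)|<1-2\delta-\eta$ has $\binom k{|\xi|}\ge ck$. In the latter case $\hat f(\xi)^2\le1/(ck)$, because $\hat f$ depends only on weight. Since $Y$ has no atoms, letting $\eta\to0$ proves (L2) and $\|g\|_2\to\sigma$.

*Cubes.* Put $r(a)=|B\cap(B+a)|$. At most $r(a)^3$ cubes in $B$ have first edge direction $a$. So, for independent uniform $x,x'\in B$,
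$$Q(f)\le N^{-4}\sum_ar(a)^3=\mathbf E\big(r(x+x')/N\big)^2.$$
Here $|x+x'|/k\to2\gamma(1-\gamma)$ in probability. The ratio $r(a)/N$ is a single hypergeometric probability. It is $O(k^{-1/2})$ when $|a|/k$ is bounded away from 0 and 1. Hence $Q(f)\to0$.

Finally, choose a polynomial $P$ with $\mathbf E\big(P(Y)-1\{|Y|<1-2\delta\}\big)^2\le\eta^2$. Then $\limsup\|g-P(\mathcal A)f\|_2\le\eta$. The operator $\mathcal A$ is an average of translations, so it does not increase the norm $Q^{1/8}$. Thus $Q(P(\mathcal A)f)\to0$, and $\limsup Q(g)^{1/8}\le\eta$. This proves (Q) for $g$. $\square$

**Remarks.** The limit is standard normal exactly when
$$R\le h\big(\tfrac12-\sqrt{\gamma(1-\gamma)}\big).$$
This is the first linear programming bound for codes of relative distance $\gamma$ ([16], Chapter 17). At higher rates, the missing variance is carried by the rare event that $W^\perp$ contains a nonzero word of $\Omega$.

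As a numerical example, take $R=\frac12$. Then $\sigma^2=1$ for $\gamma$ between about $.110$ and $.187$. At $\gamma=.3$, $\sigma^2\doteq.65$, and at $\gamma=.5$, $\sigma^2\doteq.57$.
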